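# The Round Complexity of Gaussian Process Classification Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian process classification bandits, a learner decides from noisy values whether a random function exceeds a threshold on a given fraction of the arms, with margin $\varepsilon$ and error probability $\delta$. We ask how many rounds of batched queries are needed to come within a kernel-independent factor of the optimal sequential sample complexity. The answer is $\Theta(\varepsilon^{-2}\log(1/\delta))$. This many rounds suffice for every kernel bounded by one, whatever the number of arms, the dimension and the information gain. With a small constant multiple of this number, there is a quadratic kernel on $\mathbb R^d$ for which $O(d)$ sequential samples suffice but $\Omega(d^2)$ batched samples are necessary. The factor in the optimal upper bound is not explicit. We also give a posterior sampling algorithm that uses $O(\varepsilon^{-2}\log^3(1/\delta))$ rounds and loses a factor polynomial in $1/\varepsilon$ and $\log(1/\delta)$.

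## 1. Introduction

Some diagnoses depend on what fraction of a specimen is abnormal, and abnormality can only be measured slowly at chosen points. Motivated by Raman imaging, Hayashi et al. (2022) model this task as *Gaussian process classification bandits*. A function $f$ on a finite set $D$ of arms is drawn from a Gaussian process (GP) prior. The learner must decide whether $f\ge h$ on at least a fraction $w$ of the arms. Values within a margin $\varepsilon$ of $h$ may be counted either way, and the decision may be wrong with probability $\delta$.

Their algorithm chooses each arm after seeing the previous value. If an instrument can measure many chosen points in one pass, then the number of passes, or *rounds*, is a second cost. We ask how many rounds are needed to use, for every kernel, at most a fixed multiple of the samples used by the best sequential algorithm for that kernel. The multiple may depend on $\varepsilon$, $\delta$ and the noise level, but not on the instance.

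It is not obvious that any number of rounds suffices, because the best sequential algorithm may make arbitrarily many dependent choices. On the other hand, results on batched bandits suggest that logarithmically many rounds might do. We show that the answer is
$$\Theta\!\left(\frac{\log(1/\delta)}{\varepsilon^2}\right).$$
This is also the order of the number of *samples* needed to test the sign of a single mean under unit noise. There are three results.

- Algorithm BPS (Batched Pivot Sampling) uses $O(\varepsilon^{-2}\log^3(1/\delta))$ rounds and loses an explicit polynomial factor in samples (Theorem 1).
- A bounded factor is already possible with $O(\varepsilon^{-2}\log(1/\delta))$ rounds (Theorem 2).
- Below a constant multiple of $\varepsilon^{-2}\log(1/\delta)$ rounds, the factor is unbounded even for quadratic kernels (Theorem 3).

The upper bounds use the fact that the class is determined by an order statistic of $f$, which is a 1-Lipschitz function of a Gaussian vector. We show that a polynomial of degree $R$ needs only $R$ rounds. We also show that a Lipschitz function is a function of boundedly many such polynomials, up to an error of order $R^{-1/2}$ with Gaussian tails. For the lower bound, the maximum of a random quadratic function depends on a long sequence of Lanczos coefficients, and each round reveals only one more step of that sequence.

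### Related Work

Classification bandits were introduced by Tabata et al. (2021). The bounds of Hayashi et al. (2022), like those for sequential and batched level set estimation in Gotovos et al. (2013), depend on the information gain. Li and Scarlett (2022) show that $O(\log\log T)$ batches suffice for near-optimal worst-case regret in kernelized bandits; see also Ma et al. (2026). These works do not compare with the optimal algorithm for a given prior.

Such comparisons are known for discrete priors. Chen et al. (2017) give a fully sequential policy whose ratio grows with the number of hypotheses. The ratio of the $r$-round policies of Ghuge et al. (2021) also grows with the support of a correlated prior. Blanc et al. (2021) evaluate Boolean functions of independent bits by querying influential coordinates one at a time, and we borrow their use of total influence as a potential. We know of no earlier bound on rounds that is uniform over GP priors.

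BPS resembles parallel Thompson sampling (Kandasamy et al., 2018). Its potential, the posterior variance at a distinguished arm, is used for optimization by Takeno (2026). Lemma 1 below is a Gaussian form of the conditioning argument of Barak et al. (2011). Lemma 2 adapts the top-degree argument of Schramm and Steif (2010) to the resampling coupling of O'Donnell et al. (2005). Lemma 5 builds on the decomposition of polynomials into nearly Gaussian pieces due to De and Servedio (2014), and Lemma 6 is related to the regularity lemma of Diakonikolas et al. (2010).

The lower bounds closest to ours concern planted low-rank matrices, under matrix–vector queries (Simchowitz et al., 2018) or batches of linear measurements (Kacham and Woodruff, 2023). Our hard instance is the spherical Sherrington–Kirkpatrick model in a weak field. Its maximum is known to have Gaussian fluctuations (Chen and Sen, 2017). We bound how much of those fluctuations a few rounds can observe.

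## 2. Problem Settings

Let $D$ be finite and let $f\sim\mathrm{GP}(0,k)$, where $k$ is known and $k(x,x)\le1$. Asking arm $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. An *instance* is a tuple $(D,k,h,w)$ with $h\in\mathbb R$ and $w\in(0,1)$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/5$.

Let $q(f)$ be the $\lceil w|D|\rceil$-th largest value of $f$. The *pivot* $x^*(f)$ is the first arm, in a fixed order, with that value. The problem of Hayashi et al. (2022) can be written as follows.

**Problem 1 (Classification with Margin $\varepsilon$).** Output "positive" or "negative" so that
$$\mathrm{err}_\varepsilon:=\mathbb P\big(q(f)\ge h+\varepsilon,\ \text{output negative}\big)+\mathbb P\big(q(f)<h-\varepsilon,\ \text{output positive}\big)\le\delta .$$

Probabilities are over the prior, the noise and the algorithm's randomness.

An *$R$-round algorithm with budget $n$* asks $R$ batches of arms, each chosen from the answers to earlier batches, and never asks more than $n$ values in total. An algorithm that respects its budget only with high probability can be truncated, which adds the failure probability to its error. Let $N_R(\varepsilon,\delta)$ be the least budget $n\ge1$ with which an $R$-round algorithm solves Problem 1. Let $N_\infty(\varepsilon,\delta)$ be the same quantity with no limit on rounds.

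The *round complexity* $R^*(\varepsilon,\delta)$ is the least $R\ge1$ such that
$$\sup_{(D,k,h,w)}\ \frac{N_R(\varepsilon,\delta)}{N_\infty(\varepsilon/2,\delta/2)}<\infty .$$

We also use *linear algorithms*. Instead of noisy values, they receive exact values $\sum_x a(x)f(x)$ for coefficient vectors $a$ of their choice. A linear algorithm can imitate an ordinary one by adding the noise itself.

## 3. Proposed Method

### 3.1. Algorithm BPS

Put $\kappa=\delta/20$ and $\lambda=2\varepsilon^{-1}\log(1/\kappa)$. Define soft indicators of the two classes by
$$\phi_+(u)=\min\{1,\max\{\kappa,e^{\lambda(u-h-\varepsilon)}\}\},\qquad \phi_-(u)=\phi_+(2h-u).$$
Their logarithms are $\lambda$-Lipschitz, and
$$\begin{aligned}\mathbf 1\{u\ge h+\varepsilon\}&\le\phi_+(u)\le\kappa+\mathbf 1\{u\ge h+\varepsilon/2\},\\ \mathbf 1\{u<h-\varepsilon\}&\le\phi_-(u)\le\kappa+\mathbf 1\{u<h-\varepsilon/2\}.\end{aligned}\tag{1}$$
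Let $\mathcal F_r$ be the history after $r$ rounds and $\mathrm{GP}(\mu_r,k_r)$ the posterior. For $s\in\{+,-\}$, put $Z_r^s=\mathbb E[\phi_s(q(f))\mid\mathcal F_r]$.

> **Algorithm 1: BPS$(R,B)$**
>
> 1. For $r=0,\dots,R-1$:
>    - For each $s\in\{+,-\}$, draw functions $f'\sim\mathrm{GP}(\mu_r,k_r)$ and accept each with probability $\phi_s(q(f'))$, until $B$ are accepted.
>    - Ask the pivots of the $2B$ accepted functions as one batch, and update the posterior.
> 2. Output "positive" if $Z_R^+\ge Z_R^-$, and "negative" otherwise.

### 3.2. Round Complexity Upper Bounds

Both upper bounds compete with sequential linear algorithms, and hence with $N_\infty(\varepsilon/2,\delta/2)$.

**Theorem 1.** Suppose that some linear algorithm with budget $N\ge1$ has $\mathrm{err}_{\varepsilon/2}\le\delta/2$. If
$$R=\lceil4096\,\lambda^2\log(2/\kappa^2)\rceil\quad\text{and}\quad B\ge(64\lambda)^8(1+\sigma^2)N,$$
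then BPS has $\mathrm{err}_\varepsilon\le5\delta/6$. Thus $O(\varepsilon^{-2}\log^3(1/\delta))$ rounds and $O((1+\sigma^2)N\varepsilon^{-10}\log^{11}(1/\delta))$ samples suffice.

*Proof.* See Appendix B. ∎

Each draw is accepted with probability at least $\kappa$. Estimating $Z_R^\pm$ from $O(\delta^{-2})$ posterior draws adds at most $\delta/6$ to the error. BPS therefore solves Problem 1 in expected time polynomial in $|D|$, $RB$ and $1/\delta$.

The next theorem removes two logarithms from the number of rounds.

**Theorem 2.** Let $R=\lceil512\,\varepsilon^{-2}\log(32/\delta)\rceil$. There is a finite $K(\varepsilon,\delta)$ such that every instance satisfying the assumption of Theorem 1 has
$$N_R(\varepsilon,\delta)\le K(\varepsilon,\delta)(1+\sigma^2)N .$$

*Proof.* See Appendix C. ∎

### 3.3. Round Complexity Lower Bound

Let $\bar\Phi$ be the standard normal tail function, and define $z_\delta>0$ by $\bar\Phi(z_\delta)=\sqrt\delta$. Then $z_\delta^2=\Theta(\log(1/\delta))$.

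**Theorem 3.** Let $1\le R<z_\delta^2/(27\varepsilon^2)$. Let $D$ consist of the points of the grid $d^{-2}\mathbb Z^d$ in the unit ball, let $w=1/|D|$, and let
$$k(x,x')=\frac{2}{27R}\langle x,x'\rangle+\frac29\langle x,x'\rangle^2 .$$
There are thresholds $h=h(d)$ for which the following hold as $d\to\infty$.

(a) $N_\infty(\varepsilon',\delta')=O(d)$ for all fixed $\varepsilon',\delta'>0$.

(b) Every $R$-round algorithm with $\mathrm{err}_\varepsilon\le\delta$, even a linear one, has budget $\Omega(d^2)$.

*Proof.* See Appendix D. ∎

One round of $d(d+3)/2$ linear measurements determines this $f$. For linear algorithms, the other $R-1$ rounds therefore save at most a factor independent of $d$. Theorems 2 and 3 give our main result.

**Corollary 1.** For every noise level $\sigma>0$,
$$\frac{z_\delta^2}{27\varepsilon^2}\le R^*(\varepsilon,\delta)\le\left\lceil\frac{512\log(32/\delta)}{\varepsilon^2}\right\rceil .$$

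The hard instance has $w=1/|D|$ and $h$ of order $\sqrt d$. If nonzero prior means are allowed, Corollary 1 holds for each fixed pair $(h,w)$. Indeed, the upper bounds never use the mean. For the lower bound, shift $f$ by a constant and add arms with the constant values $h+2$ and $h-2$. Choose their numbers so that, for the enlarged set $D'$, exactly $\lceil w|D'|\rceil-1$ of them have value $h+2$.

## 4. Conclusion and Future Work

The number of rounds needed to match the optimal sequential sample complexity on every instance, up to a bounded factor, is $\Theta(\varepsilon^{-2}\log(1/\delta))$. A simple sampling algorithm makes the factor polynomial at the cost of two further logarithms in the number of rounds. Its proved constants are large, and we have not evaluated it experimentally.

We do not know whether a polynomial factor is possible with the optimal number of rounds. Our lower bound also does not cover zero-mean priors with $w$ fixed. The number of rounds needed for a polynomial factor in that case remains open.

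## Appendix A. Gaussian Measurements

Let $g$ be a standard Gaussian vector, $\|\cdot\|$ the $L^2$ norm, and $P_V$ the orthogonal projection onto a subspace $V$. For fixed $V$, put
$$\mathcal E_V(G)=\mathbb E|P_V\nabla G(g)|^2,\qquad\mathcal E(G)=\mathbb E|\nabla G(g)|^2 .$$
For vector-valued $G$, these are summed over components. The Gaussian Poincaré inequality gives $\|G-\mathbb E[G\mid P_{V^\perp}g]\|^2\le\mathcal E_V(G)$.

The prior and every posterior can be written as $f(x)=\mu(x)+\langle v_x,g\rangle$ with $|v_x|\le1$. Then $q$ is a piecewise affine, 1-Lipschitz function of $g$, and $\nabla q=v_{x^*(f)}$ almost everywhere.

For a fixed batch of arms, we adjoin its standardized noise variables to $g$. Observing the batch is then equivalent to observing $P_Ug$ for a fixed subspace $U$. The new posterior kernel is $k'(x,z)=\langle P_{U^\perp}v_x,P_{U^\perp}v_z\rangle$.

**Lemma 1.** Suppose that a batch contains $B$ independent draws from a distribution $\pi$ on $D$. Let
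$$\omega=\sup_{\dim V\le N}\sum_z\pi(z)|P_VP_{U^\perp}v_z|^2 .$$
Then $\mathbb E\omega\le\sqrt{(1+\sigma^2)N/B}$.

*Proof.* Put $S(k')=\sum_{x,z}\pi(x)\pi(z)k'(x,z)^2$. This is the squared Frobenius norm of $\sum_z\pi(z)(P_{U^\perp}v_z)(P_{U^\perp}v_z)^{\mathsf T}$. By Cauchy–Schwarz, $\omega\le\sqrt{N\,S(k')}$.

Let $k^{(j)}$ be the posterior kernel after the first $j$ draws. Observing $x$ next lowers the variance at $z$ by $k^{(j)}(x,z)^2/(\sigma^2+k^{(j)}(x,x))$. So draw $j+1$ lowers $\sum_z\pi(z)k^{(j)}(z,z)\in[0,1]$ by at least $\mathbb ES(k^{(j)})/(1+\sigma^2)$ in expectation.

The function $S$ is monotone in the positive semidefinite order, and $k'\preceq k^{(j)}$. Summing over $j<B$ gives $B\,\mathbb ES(k')\le1+\sigma^2$. Jensen's inequality finishes the proof. ∎

A *probe* makes a bounded number of measurements $\langle u_i,g\rangle$, choosing each $u_i$ from the earlier answers and a random seed. Its *transcript* consists of the seed and the answers. Let $V$ be the span of the $u_i$. By induction on the measurements, given the transcript, $P_Vg$ is fixed and $P_{V^\perp}g$ is standard Gaussian on $V^\perp$. Hence, for an independent copy $g'$, the *resampled vector*
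$$\tilde g=P_{V^\perp}g+P_Vg'$$
is standard Gaussian and independent of the transcript.

**Lemma 2.** Let $G$ be a Lipschitz or polynomial map. Let $a$ be the mean of $\mathcal E_V(G)$ over the probe's subspace $V$, and let $b=\mathcal E(G)$. Then $\|G(g)-G(\tilde g)\|\le4(ab)^{1/4}$.

*Proof.* Let $G_j$ be the component of Hermite degree $j$. Then $\mathcal E_V(G)=\sum_j\mathcal E_V(G_j)$ and $b=\sum_jj\|G_j\|^2$.

Condition on the transcript and choose coordinates adapted to $V\oplus V^\perp$. Expand $G_j$ in normalized Hermite products, with coefficients $c_{\nu,\nu'}$. Here $\nu$ and $\nu'$ are the multi-indices on $V$ and $V^\perp$, and $|\nu|+|\nu'|=j$.

Averaging $G_j(\tilde g)$ over $g'$ leaves only the terms with $\nu=0$, which have $|\nu'|=j$. When we average over $P_{V^\perp}g$, such a term pairs only with the same term of $G_j(g)$. So the conditional mean of $\langle G_j(g),G_j(\tilde g)\rangle$ is $\sum_{\nu'}|c_{0,\nu'}|^2$. Both $g$ and $\tilde g$ are unconditionally standard Gaussian, and therefore
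$$\|G_j(g)-G_j(\tilde g)\|^2=2\,\mathbb E\sum_{\nu\ne0,\,\nu'}|c_{\nu,\nu'}|^2\le2\,\mathbb E\,\mathcal E_V(G_j).$$

Apply Cauchy–Schwarz over $1\le j\le J$, and use $\|\sum_{j>J}G_j\|^2\le b/(J+1)$. This gives
$$\|G(g)-G(\tilde g)\|\le\sqrt{2Ja}+2\sqrt{b/(J+1)} .$$
Take $J=\lfloor\sqrt{b/a}\rfloor$, or let $J\to\infty$ if $a=0$. ∎

## Appendix B. Proof of Theorem 1

Run the assumed linear algorithm on the same $f$ as BPS, with an independent seed. Let $O$ be the event that it outputs "negative". Let $\mathbb Q^s$ have density $\phi_s(q(f))/Z_0^s$ with respect to $\mathbb P$. Write $x^*=x^*(f)$ and define
$$\Gamma_r^s=\mathbb E_{\mathbb Q^s}\big[k_r(x^*,x^*)-k_{r+1}(x^*,x^*)\mid\mathcal F_r\big]\ge0 .$$

**Lemma 3.** With probability at least $1-2\kappa$, some $r<R$ satisfies $\Gamma_r^++\Gamma_r^-\le(32\lambda)^{-2}$.

*Proof.* We use Khas'minskii's moment argument. The variances telescope, so $\mathbb E_{\mathbb Q^s}[\sum_{j\ge r}\Gamma_j^s\mid\mathcal F_r]\le1$. Summing out the last index repeatedly gives
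$$\mathbb E_{\mathbb Q^s}\Big(\sum_r\Gamma_r^s\Big)^n\le n!\sum_{r_1\le\dots\le r_n}\mathbb E_{\mathbb Q^s}\big[\Gamma^s_{r_1}\cdots\Gamma^s_{r_n}\big]\le n!\,.$$
Hence $\mathbb E_{\mathbb Q^s}\exp(\frac12\sum_r\Gamma_r^s)\le2$. Since $d\mathbb P/d\mathbb Q^s\le1/\kappa$,
$$\mathbb P\Big(\sum_r\Gamma_r^s\ge2\log(2/\kappa^2)\Big)\le\kappa .$$
Take a union bound over $s$ and average over the $R$ rounds. ∎

**Lemma 4.** For all $r<R$ and both signs $s$,
$$|\mathbb Q^s(O\mid\mathcal F_r)-\mathbb P(O\mid\mathcal F_r)|\le2\lambda\sqrt{\Gamma_r^s}+4\lambda\big((1+\sigma^2)N/B\big)^{1/8}.$$

*Proof.* Condition on $\mathcal F_r$, and let $\pi$ be the law of $x^*$ under $\mathbb Q^s$. The next batch is independent of $f$ and contains $B$ independent draws from $\pi$. Fix its arms, and use $g$, $U$ and $\omega$ from Appendix A. Put $\Gamma=\sum_z\pi(z)|P_Uv_z|^2$. The mean of $\Gamma$ over the batch is $\Gamma_r^s$.

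Let $G=\sqrt{\phi_s(q(f))/Z_r^s}$, so that $G^2$ is the conditional density of $\mathbb Q^s$. Almost everywhere, $\nabla G$ is $v_{x^*}$ times a scalar of absolute value at most $\lambda G/2$. Put $\bar G=\mathbb E[G\mid P_{U^\perp}g]$. The Poincaré and Jensen inequalities give
$$\|G-\bar G\|^2\le\frac{\lambda^2\Gamma}4,\qquad\mathcal E(\bar G)\le\frac{\lambda^2}4,\qquad\mathcal E_V(\bar G)\le\frac{\lambda^2\omega}4\quad(\dim V\le N).$$

The linear algorithm is a probe of $g$. Let $\tilde g$ be its resampled vector. Applying Lemma 2 to $\bar G$,
$$\|G(g)-G(\tilde g)\|\le2\|G-\bar G\|+\|\bar G(g)-\bar G(\tilde g)\|\le\lambda\sqrt\Gamma+2\lambda\omega^{1/4}.$$
Since $\tilde g$ is independent of $O$ and $\|G\|=1$, the left side of the lemma equals
$$\big|\mathbb E[(G(g)^2-G(\tilde g)^2)\mathbf 1_O]\big|\le2\|G(g)-G(\tilde g)\|.$$
Average over the batch, using Lemma 1 and concavity. ∎

**Proof of Theorem 1.** Let $Y_r=\min\{Z_r^+,Z_r^-\}$, which is a supermartingale with values in $[0,1]$. By (1), the error of BPS is at most $\mathbb EY_R$.

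Let $\ell=\phi_+(q(f))\mathbf 1_O+\phi_-(q(f))\mathbf 1_{O^c}$. By (1), $\mathbb E\ell\le\delta/2+\kappa$.

Let $\tau$ be the first $r<R$ satisfying the inequality in Lemma 3, or $R$ if there is none. This is a stopping time. On $\{\tau=r<R\}$, Lemma 4 gives $|\mathbb Q^+(O\mid\mathcal F_r)-\mathbb Q^-(O\mid\mathcal F_r)|\le1/4$. Hence, on that event,
$$\mathbb E[\ell\mid\mathcal F_r]=Z_r^+\mathbb Q^+(O\mid\mathcal F_r)+Z_r^-\mathbb Q^-(O^c\mid\mathcal F_r)\ge\tfrac34Y_r .$$
Consequently,
$$\mathbb EY_R\le\mathbb EY_\tau\le\tfrac43(\delta/2+\kappa)+2\kappa=5\delta/6 .\qquad∎$$

## Appendix C. Proof of Theorem 2

We use the multivariate fourth moment theorem in the following form (Peccati and Tudor, 2005; Nualart and Ortiz-Latorre, 2008).

> Let $\zeta_i=(\zeta_i^1,\dots,\zeta_i^M)$, where $\zeta_i^a$ lies in the Wiener chaos of fixed degree $j_a\ge1$ and has symmetric coefficient tensor $A_i^a$. Suppose that the covariance of $\zeta_i$ tends to $I_M$, and that the contractions $A_i^a\otimes_lA_i^a$ tend to zero in norm for all $a$ and $0<l<j_a$. Then $\zeta_i\Rightarrow N(0,I_M)$, and $\langle\nabla\zeta_i^a,\nabla\zeta_i^b\rangle\to j_a\mathbf 1\{a=b\}$ in $L^2$.

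We also use hypercontractivity: on polynomials of bounded degree, the $L^m$ norms with $2\le m<\infty$ are equivalent, with constants independent of the dimension.

**Lemma 5.** For every integer $R\ge1$ and all $t,\eta>0$, there is an $M$ with the following property. For every 1-Lipschitz function $F$, in any dimension, there are a polynomial map $p$ into $\mathbb R^M$ of degree at most $R$, with $\|p\|^2\le2M$, and a 1-Lipschitz function $\Psi$ such that
$$\mathbb P\big(|F(g)-\Psi(p(g))|>t\big)\le2e^{-Rt^2/8}+\eta .$$

*Proof.* Otherwise, for each $i$ there is a centered 1-Lipschitz $F_i$ for which $M=i$ fails. Take all limits along a fixed nonprincipal ultrafilter. Let $\mathcal H$ be the Hilbert space of $L^2$-bounded sequences, with inner product $\lim_i\mathbb E[u_iv_i]$, modulo null sequences. Let $\mathcal H_j$ be the closed subspace of sequences in the $j$-th chaos. By hypercontractivity, multiplication of elements of bounded degree is well defined and continuous.

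*Step 1: decomposition.* Call $\zeta\in\mathcal H_j$, $j\ge1$, *primitive* if it is orthogonal to all products $uv$ with $u\in\mathcal H_l$, $v\in\mathcal H_{j-l}$ and $0<l<j$. The orthogonal complement of the primitive elements in $\mathcal H_j$ is the closed span of the degree-$j$ components of these products. Each such component differs from $uv$ by terms of lower degree. By induction, $\bigoplus_{l\le j}\mathcal H_l$ is the closed span of products of primitive elements of total degree at most $j$.

The part of $F_i$ above degree $j$ has squared norm at most $1/j$. Hence, for any $\eta'>0$, the element $F=(F_i)$ is within $\eta'$ of a polynomial in finitely many primitive elements $\zeta=(\zeta^1,\dots,\zeta^M)$, of degrees $j_1,\dots,j_M$. We may take them orthonormal. Choose $\eta'$ with $4\eta'^2/t^2<\eta$.

Primitivity says that each flattening of a coefficient tensor into a matrix has operator norm tending to zero. A contraction has norm at most this operator norm times the norm of the tensor. So the quoted theorem applies to $\zeta_i$.

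*Step 2: the limit function.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^M$. All moments of $\zeta_i$ are bounded. Thus $\psi\mapsto\psi(\zeta)$, defined for continuous $\psi$ of polynomial growth, extends to an isometry from $L^2(\gamma)$ into $\mathcal H$. Let $\Xi\in L^2(\gamma)$ correspond to the projection of $F$ onto its range.

For $\psi\in C_c^\infty(\mathbb R^M;\mathbb R^M)$, put $X_i=\sum_a\psi_a(\zeta_i)\nabla\zeta_i^a/\sqrt{j_a}$. Gaussian integration by parts gives
$$\mathbb E\big[F_i\,(\langle g,X_i\rangle-\operatorname{div}X_i)\big]=\mathbb E\langle\nabla F_i,X_i\rangle\le\mathbb E|X_i| .$$
Use the identity $\langle g,\nabla\zeta_i^a\rangle-\Delta\zeta_i^a=j_a\zeta_i^a$ and pass to the limit with the quoted theorem. We obtain
$$\int\Xi(u)\sum_a\sqrt{j_a}\,\big(u_a\psi_a(u)-\partial_a\psi_a(u)\big)\,d\gamma(u)\le\int|\psi|\,d\gamma .$$
By $L^1$–$L^\infty$ duality, the weak derivatives of $\Xi$ satisfy $\sum_aj_a(\partial_a\Xi)^2\le1$ almost everywhere. So $\Xi$ has a 1-Lipschitz version, and $\lim_i\|F_i-\Xi(\zeta_i)\|\le\eta'$.

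*Step 3: removing high degrees.* The function $\Xi$ is $R^{-1/2}$-Lipschitz in the coordinates with $j_a>R$. Let $\Psi$ be its Gaussian average over those coordinates. Then $\Psi$ is a 1-Lipschitz function of the remaining coordinates. Gaussian concentration gives $\gamma(|\Xi-\Psi|\ge t/2)\le2e^{-Rt^2/8}$.

By weak convergence and Chebyshev's inequality,
$$\lim_i\mathbb P\big(|F_i-\Psi(\zeta_i)|>t\big)<2e^{-Rt^2/8}+\eta .$$
Let $p$ consist of the coordinates of $\zeta_i$ of degree at most $R$, padded with zeros. The conclusion of the lemma then holds for some $F_i$ with $i\ge M$, a contradiction. ∎

**Lemma 6.** For every integer $R\ge0$ and every $\eta>0$, there is a $K$ with the following property. Let $N\ge1$ and let $p$ be a polynomial map of degree at most $R$. There is an $R$-round probe with at most $KN$ measurements such that, for every further probe making at most $N$ measurements of the unobserved component of $g$,
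$$\|p(g)-p(\tilde g)\|\le\eta\|p\| .$$
Here $\tilde g$ resamples only the directions of the further probe.

*Proof.* We use induction on $R$. For $R=0$, $p$ is constant. Let $R\ge1$ and $\|p\|=1$.

The matrix $\sum_a\mathbb E[\nabla p_a\nabla p_a^{\mathsf T}]$ has trace at most $R$. In the first round, measure the span $U$ of its $n$ leading eigenvectors, or the whole space if its dimension is smaller. Put $\bar p=\mathbb E[p\mid P_{U^\perp}g]$. By Jensen's inequality,
$$\mathcal E(\bar p)\le R,\qquad\mathcal E_V(\bar p)\le\frac{R\dim V}n\quad\text{for every }V.\tag{2}$$

Every Hermite term of $p'=p-\bar p$ involves a coordinate of $U$. Given $P_Ug$, the map $p'$ therefore has degree at most $R-1$. In rounds $2,\dots,R$, apply the induction hypothesis to it with accuracy $\eta/2$, and let $K'$ be the resulting constant. Since $\|p'\|\le1$, averaging over $P_Ug$ gives $\|p'(g)-p'(\tilde g)\|\le\eta/2$.

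It remains to treat $\bar p$. Obtain $\hat g$ from $\tilde g$ by also resampling the directions of rounds $2,\dots,R$. Condition on $P_Ug$ and work in $U^\perp$.

- The pair $(g,\hat g)$ arises from a probe with at most $(K'+1)N$ measurements.
- The vector $\tilde g$ is standard Gaussian on $U^\perp$ and gives the same answers as $g$ in rounds $2,\dots,R$. So $(\tilde g,\hat g)$ arises from the probe consisting of those rounds.

Applying Lemma 2 and (2) to both pairs gives
$$\|\bar p(g)-\bar p(\tilde g)\|\le8\big(R^2(K'+1)N/n\big)^{1/4}.$$
This is at most $\eta/2$ when $n$ is a large multiple of $N$, depending only on $R$ and $\eta$. ∎

**Lemma 7.** Suppose that an $R$-round linear algorithm with budget $n$ has $\mathrm{err}_{\varepsilon_0}\le\delta_0$. For every $B\ge1$ and $t>0$, there is an ordinary $R$-round algorithm with budget $RB$ and
$$\mathrm{err}_{\varepsilon_0+Rt}\le\delta_0+2Rt^{-2}\sqrt{(1+\sigma^2)n/B}.$$

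*Proof.* We replace the linear rounds one at a time, from first to last. Condition on the rounds already replaced and on the functionals $\ell_1,\dots,\ell_m$ requested next, where $m\le n$. Instead of measuring them, ask $B$ independent draws from the current posterior law $\pi$ of the pivot.

Fix these arms and use $g$, $U$ and $\omega$ from Appendix A. Let $V$ be the span of the projections onto $U^\perp$ of the vectors representing the $\ell_j$. The algorithm draws an independent copy $g'$ of $g$. Let $f^\circ$ be the function corresponding to $P_{V^\perp}g+P_Vg'$. It has the same law as $f$.

The values $\ell_j(f^\circ)$ depend only on $P_Ug$ and $P_Vg'$, so the algorithm knows them. Any later functional $\ell(f^\circ)$ is a known quantity plus a known linear combination of $\ell(f),\ell_1(f),\dots,\ell_m(f)$. It thus costs one linear measurement of $f$. We can therefore continue the old algorithm on $f^\circ$ with no extra rounds or linear measurements.

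By the Poincaré inequality,
$$\mathbb E\big(q(f)-q(f^\circ)\big)^2\le2\mathcal E_V(q)\le2\omega .$$
By Lemma 1 and Chebyshev's inequality, one replacement increases the margin by $t$ and the error by at most $2t^{-2}\sqrt{(1+\sigma^2)n/B}$. Repeat this $R$ times. ∎

**Proof of Theorem 2.** View $q$ as a function of $g$. Lemma 5, with $t=\varepsilon/8$ and $\eta=\delta/16$, gives $p$ and $\Psi$ such that
$$\mathbb P\big(|q(g)-\Psi(p(g))|>\varepsilon/8\big)\le\delta/8 .$$
The bound on $\|p\|$ depends only on $\varepsilon$ and $\delta$.

Run the $R$-round probe of Lemma 6, and take the assumed linear algorithm as the further probe. Choose the accuracy in Lemma 6 so that $\mathbb P(|p(g)-p(\tilde g)|>\varepsilon/8)\le\delta/8$. Since $\tilde g$ is also standard Gaussian,
$$\mathbb P\big(|q(g)-q(\tilde g)|>3\varepsilon/8\big)\le3\delta/8 .\tag{3}$$

Now define an $R$-round linear algorithm. It runs the $R$-round probe, draws a function from the posterior, simulates the assumed algorithm on that function, and returns the simulated output. Given the first $R$ rounds, this output is independent of $g$. Likewise, the assumed algorithm's output on $g$ is independent of $\tilde g$, and $\tilde g$ has the posterior law. The two pairs therefore have the same joint law.

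By (3), the new algorithm has $\mathrm{err}_{7\varepsilon/8}\le7\delta/8$. Its budget is $KN$, where $K$ depends only on $\varepsilon$ and $\delta$. Apply Lemma 7 with $t=\varepsilon/(8R)$ and with $B$ a sufficiently large multiple of $(1+\sigma^2)KN$. ∎

## Appendix D. Proof of Theorem 3

Throughout this appendix $R$ is fixed and $d\to\infty$. Put $c^2=1/(6R)$. The process can be written as
$$3f(x)=2c\langle y,x\rangle+\langle x,Ax\rangle .$$
Here $y\sim N(0,I_d)$, and $A/\sqrt2$ is an independent standard Gaussian element of the space of symmetric matrices with the Frobenius inner product. The values on $D$ determine $(y,A)$ linearly. So linear measurements of $f$ and of $(y,A)$ are the same thing.

Define the Lanczos basis by $b_0=|y|$, $e_1=y/b_0$ and
$$\alpha_r=\langle e_r,Ae_r\rangle,\qquad z_r=\Pi_rAe_r,\qquad b_r=|z_r|,\qquad e_{r+1}=z_r/b_r\ \ (r<d),$$
where $\Pi_r$ projects onto $\{e_1,\dots,e_r\}^\perp$. Note that $b_d=0$, and put $\alpha_0=0$.

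We use two standard facts. First, $\|A\|_{\rm op}/\sqrt d\to2$ in probability. Second, $A$ is tridiagonal in this basis, and its coefficients together with $b_0$ are independent, with $\alpha_r\sim N(0,2)$ for $r\ge1$ and $b_r^2\sim\chi^2_{d-r}$ (Trotter, 1984; Dumitriu and Edelman, 2002). In particular, $b_r-\sqrt d\Rightarrow N(0,1/2)$ for fixed $r$, and
$$\mathbb E(b_r-\sqrt d)^2\le\mathbb E(b_r^2-d)^2/d\le2+r .\tag{4}$$

Let $\rho=(1+c^2)^{-1/2}$ and $t_r=c\rho^r$, so that $\sum_{r\ge1}t_r^2=1$. Set
$$h=\frac{2\sqrt d}3\sum_{r=0}^dt_rt_{r+1},\qquad T_r=t_r^2\alpha_r+2t_rt_{r+1}(b_r-\sqrt d).$$
By (4) and the geometric decay of $t_r$,
$$\lim_{L\to\infty}\ \sup_d\sum_{L<r\le d}\mathbb E|T_r|=0 .\tag{5}$$

**Lemma 8.** $3(q(f)-h)=\sum_{r=0}^dT_r+o_P(1)$.

*Proof.* Here $q(f)=\max_Df$. Every point of the unit ball is within $d^{-3/2}$ of $D$, and $f$ is $O_P(\sqrt d)$-Lipschitz on the ball. We may therefore maximize over the ball instead.

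The point $\bar x=\sum_{r=1}^dt_re_r$ has $|\bar x|^2=1-\rho^{2d}$ and satisfies $3(f(\bar x)-h)=\sum_rT_r$. It remains to show that $\bar x$ is nearly optimal.

Put $\Lambda=\rho+\rho^{-1}>2$ and $J(x)=3f(x)+\Lambda\sqrt d\,(1-|x|^2)$. Then $3f\le J$ on the ball, and $J(\bar x)=3f(\bar x)+o(1)$. Since $t_{r-1}+t_{r+1}=\Lambda t_r$,
$$\tfrac12\langle\nabla J(\bar x),e_r\rangle=\alpha_rt_r+(b_{r-1}-\sqrt d)t_{r-1}+(b_r-\sqrt d)t_{r+1}.$$
By (4), $|\nabla J(\bar x)|=O_P(1)$. With probability tending to one, the Hessian $2(A-\Lambda\sqrt d\,I)$ is at most $-(\Lambda-2)\sqrt d\,I$. Hence $\max J\le J(\bar x)+O_P(d^{-1/2})$. ∎

Now consider an $R$-round linear algorithm with budget $m=o(d^2)$. For $r\ge1$, let $\mathcal G_r$ be generated by its seed, the vector $y$, its answers in rounds before $r$, and $Ae_1,\dots,Ae_{r-1}$. Then $e_1,\dots,e_r$ and the queries of round $r$ are $\mathcal G_r$-measurable. The output is $\mathcal G_{R+1}$-measurable.

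**Lemma 9.** For every fixed $r\ge1$, there is a variable $T_r'$, independent of $\mathcal G_r$ and with the same law as $T_r$, such that $T_r-T_r'\to0$ in probability.

*Proof.* Given $y$, each query measures $\langle M,A\rangle$ for a symmetric matrix $M$. Let $W_r$ be the span of the matrices $\Pi_{r-1}M\Pi_{r-1}$ over all queries before round $r$. Then $\dim W_r\le m$. Moreover, $W_{r+1}$ is $\mathcal G_r$-measurable.

The information in $\mathcal G_r$ comes from adaptive linear measurements of $A$. So, given $\mathcal G_r$, the matrix $A/\sqrt2$ is Gaussian. Its covariance is the projection onto the orthogonal complement of $W_r$ within the symmetric matrices supported on the range of $\Pi_{r-1}$.

It follows that $(\alpha_r/\sqrt2,z_r)$ is conditionally Gaussian with covariance at most the identity. Let $\nu_r$ and $\Sigma_r$ be the conditional mean and covariance of $z_r$. If $(M_i)$ is an orthonormal basis of $W_r$, the variances already removed are
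$$\tau_r:=\operatorname{tr}(\Pi_r-\Sigma_r)=2\sum_i|\Pi_rM_ie_r|^2\le d,\qquad\tau_r':=1-\operatorname{Var}(\alpha_r/\sqrt2\mid\mathcal G_r)=\|P_{W_r}(e_re_r^{\mathsf T})\|_F^2\le1 .$$
Both vanish for $r=1$. Since $\mathbb E|z_r|^2=d-r$, we also have $\mathbb E|\nu_r|^2=\mathbb E\tau_r$.

*Step 1: $\mathbb E\tau_r=o(d)$.* Now let $(M_i)$ be an orthonormal basis of $W_{r+1}$, and put $C=\sum_iM_i^2$. Then $\operatorname{tr}C\le m$, and $C\preceq dI$ by Bessel's inequality. As $C$ is $\mathcal G_r$-measurable,
$$\mathbb E[\langle z_r,Cz_r\rangle\mid\mathcal G_r]\le m+d|\nu_r|^2 .$$
Since $\tau_{r+1}\le2\langle z_r,Cz_r\rangle/b_r^2$, we get
$$\mathbb E\tau_{r+1}\le4m/d+4\,\mathbb E\tau_r+d\,\mathbb P(b_r^2<d/2).$$
The claim follows by induction.

*Step 2: $\mathbb E\tau_r'\to0$.* Write $z_r=\nu_r+\xi$. With the same basis,
$$\mathbb E\big[\|P_{W_{r+1}}(\xi\xi^{\mathsf T})\|_F^2\mid\mathcal G_r\big]=\sum_i\big(\langle M_i,\Sigma_r\rangle^2+2\operatorname{tr}(M_i\Sigma_rM_i\Sigma_r)\big)\le d+2m .$$
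Also, $\|z_rz_r^{\mathsf T}-\xi\xi^{\mathsf T}\|_F\le2|\nu_r||\xi|+|\nu_r|^2=o_P(d)$ by Step 1. Dividing by $b_r^2=(1+o_P(1))d$ shows that $\tau_{r+1}'\to0$ in probability. It is bounded, so its mean also tends to zero.

*Step 3: coupling.* Subtract the conditional mean from $(\alpha_r/\sqrt2,z_r)$. Then add a fresh centered Gaussian vector whose covariance is the identity minus the conditional covariance. Call the result $(\alpha'/\sqrt2,z')$. Given $\mathcal G_r$, it is standard Gaussian on $\mathbb R\times\operatorname{range}\Pi_r$. Thus $(\alpha',|z'|)$ is independent of $\mathcal G_r$ and has the law of $(\alpha_r,b_r)$.

The conditional mean of $\alpha_r/\sqrt2$ has second moment $\mathbb E\tau_r'$. Hence $\mathbb E(\alpha_r-\alpha')^2=4\,\mathbb E\tau_r'\to0$.

The variables $|z_r|^2$ and $|z'|^2$ have equal means, and both have variance $2(d-r)$. The conditional mean of $|z'|^2$ is constant, so their covariance equals their expected conditional covariance, which is
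$$2\,\mathbb E\operatorname{tr}\Sigma_r^2\ge2(d-r-2\,\mathbb E\tau_r).$$
Therefore $\mathbb E(|z_r|^2-|z'|^2)^2\le8\,\mathbb E\tau_r=o(d)$, and $b_r-|z'|\to0$ in probability. Define $T_r'$ by substituting $(\alpha',|z'|)$ for $(\alpha_r,b_r)$ in $T_r$. ∎

**Proof of Theorem 3.** (a) A linear algorithm can measure $y,Ae_1,\dots,Ae_L$ with $(L+1)d$ queries and answer according to the sign of $\sum_{r\le L}T_r$. By Lemma 8 and (5), some fixed $L$ gives $\mathrm{err}_{\varepsilon'/2}\le\delta'/2$ for all large $d$. Theorem 1 converts this into an ordinary algorithm with budget $O(d)$.

(b) Suppose that, along a subsequence of dimensions, $R$-round linear algorithms with budget $o(d^2)$ have $\mathrm{err}_\varepsilon\le\delta$. Put $X=\sum_{r\le R}T_r$ and $S=\sum_{r>R}T_r$.

For fixed $r\ge1$, we have $T_r\Rightarrow N(0,v_r)$ with $v_r=2c^4(1+\rho^2)\rho^{4r}$. The limiting variance of $T_0$ is $2c^4\rho^2$. Using $1-\rho^2=c^2\rho^2$, these variances sum to $2c^2$, and
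$$v:=\sum_{r>R}v_r=2c^2(1+c^2)^{-(2R+1)}\ge2c^2e^{-1/2}\ge c^2 .$$

By Lemma 9, $\mathbb E[e^{iuT_r}\mid\mathcal G_r]\to e^{-u^2v_r/2}$ in $L^1$ for every real $u$. Each $T_r$ is $\mathcal G_{r+1}$-measurable. Apply this successively for $r=L,L-1,\dots,R+1$, and then let $L\to\infty$ using (5). We obtain
$$\mathbb E[e^{iuS}\mid\mathcal G_{R+1}]\to e^{-u^2v/2}\quad\text{in }L^1 .$$

Pass to a further subsequence along which the output, $X$ and $S$ converge jointly in law. In the limit, $S\sim N(0,v)$ is independent of the pair formed by the output and $X$. Also, $X$ is centered normal with variance $2c^2-v\le v$.

A negative output is wrong when $X+S>3\varepsilon$, and a positive output is wrong when $X+S<-3\varepsilon$, up to the vanishing error in Lemma 8. Let $G_1,G_2$ be independent standard normal variables. Then, along the subsequence,
$$\liminf\mathrm{err}_\varepsilon\ge\mathbb P\big(G_1>3\varepsilon/\sqrt v+|G_2|\big)=\bar\Phi\big(3\varepsilon/\sqrt{2v}\big)^2\ge\bar\Phi\big(\varepsilon\sqrt{27R}\big)^2>\delta .$$
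The equality holds because $G_1+G_2$ and $G_1-G_2$ are independent. This contradiction proves (b). ∎
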